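# More Than One Pivot

Claude

*Autonomous unpublished manuscript*

## Many-Shot Search on Exponentiated Gaussian Landscapes

**Abstract**

What changes when a searcher has more than one trial left? Cotton (2026) analyzed a single trial on an exponentiated Gaussian landscape. He found the phase diagram for equal observations and showed that a high incumbent $b$ has log-value $b+0.202456\ldots/b+o(1/b)$ when log-correlations form a metric. We extend both results.

On the Ornstein–Uhlenbeck line we give the phase diagram for every pair of observations. We also show that, with any number of trials, an incumbent is worthless exactly when it is at or below the median. For stationary landscapes in any dimension that are smooth or have a power-law spectral tail, the log-value with $k$ trials is $b+A_k/b+o(1/b)$, where $A_k$ is the value of a game on a fractional Brownian field with drift. In this class Cotton's one-trial constant holds exactly when the roughness index is at most one. With two trials universality fails: for the exponential kernel, the plane strictly beats the line.

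For rough landscapes with positive correlations and a regular stretched-exponential tail, the law holds uniformly in $k$ below a sharp critical budget. On the line that budget has order $e^{b^2/2}/(b\log b)$. We also compute the correction at the critical budget.

## 1 Introduction

How much of the advice for a last pivot survives when it is not the last? In the model of Cotton (2026), a searcher knows the log-performance $b$ of an incumbent, makes one trial on a Gaussian landscape, and commits. She is paid the exponential of the landscape at her final location. On the Ornstein–Uhlenbeck (OU) line, his phase diagram says when to commit between two equally good positions. His universality theorem says that a high incumbent faces the same problem, to leading order, on all landscapes with metric log-correlations and a range of attainable correlations near one. He leaves the game with more trials open.

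Two of our results are exact and concern the OU line. Theorem 1 completes the phase diagram by removing the assumption of equal observations. Theorem 2 shows that the median is the abandonment threshold at every horizon.

The main result is the high-incumbent law for any number of trials. Theorem 3 proves it for each fixed $k$, on the rough and smooth stationary landscapes defined in Section 3. It needs neither a Markov property nor a metric. Theorem 4 then shows that neither restriction behind Cotton's universality can be dropped: it fails beyond the metric range of roughness, and it fails with a second trial.

Theorem 5 lets the budget grow with $b$, for rough landscapes satisfying a further tail condition. On the line, uniformly for bounded $\lambda=2k\,b\,\phi(b)\log b$, it reads

$$W_k(b)=b+\frac1b\left[A_k+\int_0^1(1-z)^2\,\frac{1-e^{-\lambda z}}{z}\,dz\right]+o(1/b).$$

Here $W_k(b)$ is the optimal log-value and $\phi$ is the standard normal density. The constants $A_k$ rise from Cotton's $A_1=0.202456\ldots$ to $3/2$. The first term in the bracket is earned near the incumbent, and the second by searching elsewhere.

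## 2 Related work

Callander (2011) modeled trial-and-error search on a Brownian path. With one trial before a final recommendation, the knowledge-gradient rule of Frazier, Powell and Dayanik (2009) is optimal. Cotton (2026), the closest work to ours, characterizes that rule on the OU landscape. Longer horizons are usually treated by approximate dynamic programming (Lam, Willcox and Wolpert 2016).

Calvin (1997) and Grill, Valko and Munos (2018) study how quickly adaptive sampling approaches the extremum of a Brownian path on an interval. Wüthrich, Schölkopf and Krause (2021) bound Bayesian regret on domains too large to explore, at the scale $\sqrt{\log k}$. Theorem 5 concerns the finer scale $1/\sqrt{\log k}$, on which the incumbent and distant peaks compete.

Several tools are borrowed. The local field around a high value, and the probability of a high peak, go back to Pickands (1969). The time change in Theorem 2 is Doob's (1942). Appendix A uses convergence of subspaces in the sense of Mosco (1969). Appendix B uses a supermartingale of the self-normalized type (de la Peña, Klass and Lai 2004) and a bound in the spirit of the screening effect in kriging (Stein 2002). Screening cheaply and following up only on alarms is familiar from adaptive sensing (Haupt, Castro and Nowak 2011).

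## 3 The model: $k$ trials and a commitment

Let $X$ be a centered stationary Gaussian field on $\mathbb R^m$ with continuous paths and covariance $R$, where $R(0)=1$. Write $\mathbb P_b$ for its law given $X_0=b$. The searcher observes $X$ at $t_1,\dots,t_k$ and then commits to $T$, each choice depending on the earlier values. Her log-value is

$$W_k(b)=\log\sup\,\mathbb E_b\,e^{X_T}.$$

It is nondecreasing in $k$. Cotton's three-shot game is $k=1$. The OU line is $m=1$, $R(t)=e^{-|t|}$. There his Proposition 1 gives $W_0=\zeta$, where $\zeta(b)$ equals $\frac12$ for $b\le0$, $\frac12(1+b^2)$ for $0\le b\le1$, and $b$ for $b\ge1$.

We call a landscape **rough of index** $\alpha\in(0,2)$ if $R(t)=\int e^{i\omega\cdot t}f(\omega)\,d\omega$, where $f$ is positive and continuous and $|\omega|^{m+\alpha}f(\omega)\to c_0\in(0,\infty)$ as $|\omega|\to\infty$. We choose the unit of length so that

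$$\int(1-\cos\omega\cdot t)\,c_0|\omega|^{-m-\alpha}\,d\omega=|t|^\alpha .$$

Then $1-R(t)\sim|t|^\alpha$ at the origin. Examples are $e^{-|t|^\alpha}$ (Blumenthal and Getoor 1960), Matérn kernels of order below one, and finite mixtures of exponentials.

We call a landscape **smooth**, with index $\alpha=2$, if $R$ is $C^2$, $1-R(t)\sim|t|^2$, and $\sup_{|t|\ge r}R(t)<1$ for all $r>0$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. For both kinds of landscape,

$$c\min(1,|t|^\alpha)\le 1-R(t)\le C|t|^\alpha.\tag{1}$$

**Innovations.** Put $t_0=0$ and $e_0=R$, and let $\mathcal F_n$ be the information after $n$ trials. Let $\xi_n$ be the $n$th observation, standardized by its conditional mean and variance, and let $e_n(t)=\operatorname{Cov}(X_t,\xi_n\mid\mathcal F_{n-1})$. If the observation was already determined, take $e_n=0$ and let $\xi_n$ be an auxiliary normal variable.

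Under any policy the $\xi_n$ are independent $N(0,1)$, and $e_n$ depends only on $t_1,\dots,t_n$. Given $\mathcal F_n$,

$$X=bR+\mu_n+Z_n,\qquad \mu_n=\sum_{i=1}^n\xi_ie_i,\tag{2}$$

where $Z_n$ is centered Gaussian with covariance $R(s-t)-\sum_{i=0}^ne_i(s)e_i(t)$.

## 4 The complete phase diagram

On the OU line, suppose values $B\ge D$ have been observed at correlation $\rho\in(0,1)$, and only the commitment remains. We use two results of Cotton (2026).

- For $B=D$, an interior point is strictly best if and only if $b_-<B<(1+\rho)/(1-\rho)$, where $b_-=\sqrt\rho\,\bigl(2-\sqrt{2(1-\rho)}\bigr)/(1+\rho)$ (his Theorem 3 and Corollary 1).
- For $B\ge1$, staying at $B$ is optimal if and only if $(1+\rho^2)B-2\rho D\ge1-\rho^2$ (his Proposition 2).

The boundary between stepping out and committing between unequal values remains to be found. Put $\sigma=\sqrt{1-\rho^2}$. For $\sqrt\rho\le x\le1$, put $q=\sqrt{x^4+2\rho^2x^2+\rho^2}$ and

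$$B(x)=x-\frac{\rho^2(1-x^4)}{\sigma x(\sigma x^2+q)},\qquad D(x)=\rho B(x)+\frac{\rho(1-x^2)\,q}{x(\sigma x^2+q)}.\tag{3}$$

**Theorem 1 (Complete phase diagram).** *The function $B(x)$ increases strictly from $b_-$ to $1$. Define $D_*$ on $[b_-,1]$ by $D_*(B(x))=D(x)$, and for $B\ge1$ by*

$$D_*(B)=\frac{(1+\rho^2)B-(1-\rho^2)}{2\rho}.$$

*An interior point strictly beats all exterior and observed points if and only if $B>b_-$ and $D>D_*(B)$. Otherwise the log-value is $\zeta(B)$: the searcher flees if $B\le0$, steps past the better anchor if $0<B<1$, and stays if $B\ge1$.*

*Proof.* By the Markov property the best non-interior log-value is $\zeta(B)$. The case $B\ge1$ is the second quoted result. If $B\le b_-$, no interior point wins at $D=B$, and lowering $D$ lowers every interior mean. It remains to treat $b_-<B<1$.

Put $z_0=(D-\rho B)/\sigma$. An interior point has correlations $x\in(\rho,1)$ and $\rho/x$ with the anchors. With $g(x)=(\rho/\sigma)(1/x-x)$, its mean is $Bx+z_0g(x)$ and its variance is $1-x^2-g(x)^2$. Its log-payoff therefore exceeds $\zeta(B)$ exactly when

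$$(x-B)^2+(g(x)-z_0)^2<z_0^2.$$

So we ask whether the open disc with center $(B,z_0)$, tangent to the horizontal axis, meets the graph of $g$. It cannot if $z_0\le0$. For $z_0>0$ the discs are nested and increase with $z_0$.

Let $n=-g'(x)=(\rho/\sigma)(1+x^{-2})$. The disc tangent to the axis, and tangent from below to the graph at $x$, has center

$$\left(x-\frac{g\,n}{1+\sqrt{1+n^2}},\ \ \frac{g\sqrt{1+n^2}}{1+\sqrt{1+n^2}}\right).$$

Since $\sqrt{1+n^2}=q/(\sigma x^2)$, this center corresponds to the pair (3). Both $g$ and $n$ decrease in $x$, so $B(x)$ increases strictly. Substitution gives $B(\sqrt\rho)=b_-$ and $B(1)=1$.

As $g$ is convex, this open disc misses the graph, and so does every smaller disc with the same foot. Every larger one contains the point $(x,g(x))$. ∎

The two pieces of the boundary meet at $(B,D)=(1,\rho)$. At $\rho=B=\frac12$, formula (3) gives $D_*\approx0.4715$, the threshold Cotton reports for that case.

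## 5 Abandonment at every horizon

Let $W_k^\circ$ be the log-value of the $k$-trial game with no incumbent.

**Theorem 2 (The median threshold).** *On the OU line, for every $k\ge0$, we have $W_k(b)=W_k^\circ$ when $b\le0$. When $b>0$,*

$$e^{W_k(b)}\ge e^{W_k^\circ}+2^{-k}\bigl(e^{\zeta(b)}-e^{1/2}\bigr)>e^{W_k^\circ}.$$

*Proof.* Access to finitely many extra independent stationary lines raises neither value. Indeed, at arbitrarily small loss a policy can be confined to a bounded interval on each line and its payoff capped. By the Markov property, the restrictions of $X$ to widely separated translates of these intervals converge in total variation to independent copies. In particular $W_k(b)\ge W_k^\circ$.

Under $\mathbb P_b$ the field is $bR$ plus a field whose law does not depend on $b$. Since $R>0$, $W_k$ is nondecreasing in $b$. For the first claim it therefore suffices to bound $W_k(0)$.

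Under $\mathbb P_0$, on the two half-lines,

$$X_t=\sqrt{1-e^{-2|t|}}\;O^{\pm}\bigl(\tfrac12\log(e^{2|t|}-1)\bigr),$$

with $O^\pm$ independent stationary OU processes. A trial on $X$ is thus a trial on $O^\pm$. For $0\le a\le1$, Jensen's inequality gives $\mathbb E[e^{aO}\mid\mathcal F_k]\le\max\{1,\mathbb E[e^{O}\mid\mathcal F_k]\}$ at any location. A third, untouched line pays $e^{1/2}>1$. Hence $W_k(0)\le W_k^\circ$.

For $b>0$, run any no-incumbent policy on an extra line. OU posterior means are nonnegative combinations of the observed values. So with probability at least $2^{-k}$ all $k$ observations are nonpositive. In that event no commitment on the extra line pays more than $e^{1/2}$, while switching to the incumbent's line pays $e^{\zeta(b)}$. ∎

## 6 High incumbents with any number of trials

Let $Y$ be the continuous Gaussian field on $\mathbb R^m$ with

$$\mathbb E\,Y(s)=-|s|^\alpha,\qquad \operatorname{Cov}(Y(s),Y(s'))=|s|^\alpha+|s'|^\alpha-|s-s'|^\alpha.$$

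In the **local game** a searcher makes $k$ adaptive trials on $Y$, commits to $T$, and receives $Y(T)$. Call its value $A_k=A_k(\alpha,m)$.

Let $M=\sup Y$. This has finite mean, by the shell estimate of Lemma 1 below. Clearly $A_k\le\mathbb EM$, and sampling along a dense sequence shows that $A_k\uparrow\mathbb EM$.

**Theorem 3 (High-incumbent law).** *Let the landscape be rough or smooth, of index $\alpha$, and fix $k\ge1$. As $b\to\infty$,*

$$W_k(b)=b+\frac{A_k(\alpha,m)}{b}+o(1/b).$$

*In the smooth case $A_k=\min(k,m)/2$.*

*In the rough case the optimal openings of the local game form a nonempty compact subset of $\mathbb R^m\setminus\{0\}$. If $t_1$ opens a policy whose log-value is within $o(1/b)$ of optimal, then $b^{2/\alpha}t_1$ approaches this set. In particular $1-R(t_1)$ has exact order $b^{-2}$.*

The proof is in Appendix A. Convergence of the rescaled landscape to $Y$ is not enough, because observations are noiseless. Two nearly coincident trials might reveal something that the limit does not see. The proof shows that on a rough landscape the second of them is asymptotically wasted, and that on a smooth one each trial reveals at most one component of the gradient.

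## 7 Where universality ends

For $Z\sim N(0,1)$, the function $r\mapsto\mathbb E(\sqrt{2r}Z-r)_+$ has a unique maximizer $c_*=0.749096\ldots$ and maximum $A_*=0.202456\ldots$ (Cotton 2026, Appendix B).

**Theorem 4 (Limits of universality).**

*(a) In every dimension, $A_1=A_*$ for $\alpha\le1$, and $A_1>A_*$ for $1<\alpha\le2$.*

*(b) $A_2(1,m)>A_2(1,1)$ for every $m\ge2$.*

The fields $e^{-|t|}$ on the line and on the plane both have metric log-correlations. So (b) shows that Cotton's universality does not extend to two trials.

*Proof.* Suppose the first trial is at $s_1$, with $r=|s_1|^\alpha>0$, and reveals $y\sim N(-r,2r)$. For another point $s$, put $x=|s|^\alpha$ and $x'=|s-s_1|^\alpha$, and set

$$\theta=\frac{x+r-x'}{2r},\qquad \ell=\frac{x+x'-r}2.$$

Gaussian conditioning gives $Y(s)$ the mean and variance

$$\theta y-\ell,\qquad 2r\theta(1-\theta)+2\ell.\tag{4}$$

(a) For $\alpha\le1$ the triangle inequalities say that $0\le\theta\le1$ and $\ell\ge0$. The best mean is then $y_+$, so $A_1=A_*$.

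For $\alpha>1$ the mean at $s=\tau s_1$ is $\alpha(y+r)\tau/2+o(\tau)$. Unless $y=-r$, this is positive for small $\tau$ of the right sign. The best mean is always at least $y_+$, and it exceeds $y_+$ for almost every $y<0$. Now take $r=c_*$.

(b) On the line, $Y$ is two-sided Brownian motion with drift. Its posterior mean is linear between observations and decreases beyond them. The searcher therefore commits to the best observed point, the origin included. Let $r\in(0,\infty)$ be an optimal opening on the line.

A planar searcher can use the same opening and also commit to the best observed point. For her second trial, $(\theta,\ell)$ ranges over the whole strip $[0,1]\times[0,\infty)$, whereas the line offers only the boundary of the strip. So she does at least as well for every $y$.

Take $y=-r+\tau$ with small $\tau\ge0$, and put $\Delta=\ell-\theta y$. By (4), the second trial is worth

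$$\mathbb E\Bigl(\sqrt{2\Delta+2\theta\tau-2r\theta^2}\;Z-\Delta\Bigr)_+ .$$

At $\tau=0$ the unique maximizer is $(\theta,\ell)=(0,c_*)$. The objective is continuous and vanishes uniformly as $\ell\to\infty$. So for small $\tau>0$ every maximizer is close to that point, and has $\ell>0$ and $\theta<1$.

No maximizer has $\theta=0$, since raising $\theta$ slightly at fixed $\Delta$ raises the variance. Thus the boundary is strictly suboptimal for an interval of values of $y$, and that interval has positive probability. Higher dimensions contain the plane. ∎

## 8 How large a budget the law allows

Theorem 3 fixes $k$. With enough trials, a searcher should also look for better peaks far away. To find out how many are enough, we impose a tail condition.

**(T)** *$R$ is positive, and infinitely differentiable off the origin. For some $\kappa,\beta>0$ we have $-\log R(t)\sim\kappa|t|^\beta$ as $|t|\to\infty$. Each partial derivative of $R$ is $O(e^{-\kappa'|t|^\beta})$ at infinity, for every $\kappa'<\kappa$.*

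All the rough examples of Section 3 satisfy (T).

Let $\Psi$ be the standard normal tail and $\omega_m$ the volume of the unit ball. Let $H=\lim_{L\to\infty} L^{-m}\,\mathbb E\exp\sup_{[0,L]^m}Y\in(0,\infty)$ be Pickands' constant. Define

$$V(b)=\omega_m\Bigl(\frac{\log b}{\kappa}\Bigr)^{m/\beta},\qquad N(b)=\frac1{V(b)\,H\,b^{2m/\alpha}\,\Psi(b)}.$$

**Theorem 5 (The critical budget).** *Let the landscape be rough and satisfy (T). Let $G$ be independent of $M$, with $\mathbb P(G\le x)=\exp(-e^{-x})$. For each fixed $L_0$, uniformly over $1\le k\le L_0N(b)$ as $b\to\infty$,*

$$W_k(b)=b+\frac{A_k+\mathbb E\,(G+\log\lambda-M)_+}{b}+o(1/b),\qquad \lambda=\frac{k}{N(b)}.\tag{5}$$

*Consequently, for a budget $k=k(b)\ge1$, the law $W_k(b)=b+A_k/b+o(1/b)$ holds if and only if $k=o(N(b))$.*

The proof is in Appendix B. A peak of height $b$ lifts the landscape detectably over a ball of volume about $V(b)$. One distant probe therefore screens that whole ball. The upper bound shows that no adaptive arrangement of trials screens more, to first order.

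On the OU line, $H=1$ and $M$ is the larger of two independent unit exponentials, so $\mathbb EM=3/2$. Also $N(b)\sim\sqrt{\pi/2}\;e^{b^2/2}/(b\log b)$. Substituting $z=e^{-x}$ in

$$\mathbb E(G+\log\lambda-M)_+=\int_0^\infty\mathbb P(M\le x)\bigl(1-e^{-\lambda e^{-x}}\bigr)\,dx$$

gives the formula of the introduction.

## 9 The rules in business terms

On the OU line, a longer runway is no reason to keep a below-median position, and an above-median position always retains some value. Equation (3) decides whether to commit between two unequal good positions.

A very strong incumbent should begin with small adjustments, however many trials are planned, provided that number is fixed. With one trial, on a landscape of index at most one, the number of available directions is irrelevant. With two trials, the freedom to move sideways is already valuable.

## 10 Discussion

Our results for longer horizons are exact only for the abandonment threshold, and are otherwise asymptotic. For rough landscapes and $k\ge2$ we characterize $A_k$ as the value of a game but have no closed form. We prove that the plane beats the line only for $k=2$. Cotton's one-trial theorem also covers nonstationary metric fields, which we do not treat. The exact optimal policy at finite $b$ with several trials remains open.

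## A Proof of the high-incumbent law

**Rescaling.** Put $\varepsilon=b^{-2/\alpha}$, $t=\varepsilon s$, $\Delta_b(s)=b^2(1-R(\varepsilon s))$ and $\tilde e_i(s)=b\,e_i(\varepsilon s)$. Let $\nu(s)$ be $b^2$ times the final posterior variance. By (2), committing to $s$ pays $e^{b+g_b(s)/b}$, where

$$g_b=-\Delta_b+\sum_{i=1}^k\xi_i\tilde e_i+\frac{\nu}{2b},\qquad \sum_{i=1}^k\tilde e_i^{\,2}+\nu\le2\Delta_b .$$

For $b\ge4$ this gives $g_b\le-\Delta_b/2+|\xi|\sqrt{2\Delta_b}\le|\xi|^2$, while $g_b(0)=0$. Hence the normalized terminal value satisfies

$$0\le U_k^b:=\sup_s b\bigl(e^{g_b(s)/b}-1\bigr)\le4e^{|\xi|^2/4},\tag{6}$$

and this bound is integrable.

The supremum may be restricted to $\{\Delta_b\le8|\xi|^2\}$. By (1), for fixed $\xi$ this set is bounded uniformly in large $b$. On bounded sets, $\Delta_b\to|s|^\alpha$ and $\nu/b\to0$ uniformly.

Regard $U_k^b$ as a function of $(s_1,\dots,s_k;\xi_1,\dots,\xi_k)$. Backward induction gives

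$$U^b_{j-1}=\sup_{s_j}\int U_j^b\,\phi(\xi_j)\,d\xi_j,\qquad U_0^b=b\bigl(e^{W_k(b)-b}-1\bigr).\tag{7}$$

We must show that $U_0^b\to A_k$.

**Smooth landscapes.** Here $b(X_{\varepsilon s}-X_0)\to s\cdot\nabla X_0$ in mean square, locally uniformly, and $\nabla X_0\sim N(0,2I)$. Put $\gamma_i=\operatorname{Cov}(\nabla X_0,\xi_i\mid\mathcal F_{i-1})$. Then $\tilde e_i(s)=s\cdot\gamma_i+o(1)$, uniformly over trial locations. So $U_k^b=\frac14|\sum_i\xi_i\gamma_i|^2+o(1)$ for each $\xi$.

By (6), the normalized value of any policy is $\frac14\mathbb E\sum_i|\gamma_i|^2+o(1)$, uniformly over policies. Now $|\gamma_i|^2\le2$, and $\sum_i|\gamma_i|^2\le2m$ by Bessel's inequality. Unit steps in $s$ along $\min(k,m)$ coordinate axes attain the smaller bound in the limit. Thus $U_0^b\to\min(k,m)/2$. The same computation, without error terms, evaluates $A_k(2,m)$.

**Rough landscapes.** Put $f_b(\omega)=\varepsilon^{-m-\alpha}f(\omega/\varepsilon)$. It converges to $f_\infty=c_0|\omega|^{-m-\alpha}$ locally uniformly off the origin. For $b\ge1$,

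$$c(1+|\omega|)^{-m-\alpha}\le f_b(\omega)\le C|\omega|^{-m-\alpha}.\tag{8}$$

In $L^2(d\omega)$, the vector $\sqrt{f_b}/b$ represents $X_0$, and $v_b(s)=(e^{i\omega\cdot s}-1)\sqrt{f_b}$ represents $b(X_{\varepsilon s}-X_0)$. Likewise $v_\infty(s)$ represents $Y(s)+|s|^\alpha$. By dominated convergence, $v_b\to v_\infty$ in norm, locally uniformly in $s$.

Let $b\to\infty$ along a sequence, with trial locations $s_i^b\to s_i\in\mathbb R^m\cup\{\infty\}$. Let $P_j^b$ project onto the span of $\sqrt{f_b}$ and $v_b(s_1^b),\dots,v_b(s_j^b)$. Let $P_j$ project onto the span of those $v_\infty(s_i)$, $i\le j$, with $s_i$ finite.

*Claim: $P_j^b\to P_j$ strongly.*

Each vector in the range of $P_j$ is a norm limit of vectors in the ranges of $P_j^b$. It therefore suffices to show that any weak limit of bounded vectors $z_b\sqrt{f_b}$ from those ranges lies in the range of $P_j$. Indeed, for $g$ orthogonal to the range of $P_j$ we then have $\|P_j^bg\|^2=\langle P_j^bg,g\rangle\to0$.

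By (8), $z_b$ is bounded in $L^2((1+|\omega|)^{-m-\alpha}d\omega)$. Along a subsequence it converges weakly there, and hence as a tempered distribution, to some $z$. Testing against functions with compact support away from zero identifies the weak limit of $z_b\sqrt{f_b}$ as $z\sqrt{f_\infty}$.

Each $z_b$ is the Fourier transform of a measure on $\{0,s_1^b,\dots,s_j^b\}$. So $z$ is the transform of a distribution supported on the origin and the finite $s_i$. That is, $z=\sum_l q_l(\omega)e^{i\omega\cdot s_l}$, summed over those distinct points, with polynomials $q_l$.

Suppose the largest degree is $d\ge1$. The Riemann–Lebesgue lemma removes the cross terms and gives

$$\int_{r<|\omega|<2r}|z|^2f_\infty\ge c\,r^{2d-\alpha}\to\infty\qquad(r\to\infty),$$

which contradicts $z\sqrt{f_\infty}\in L^2$. So the $q_l$ are constants. Integrability at the origin forces $z(0)=0$. This proves the claim.

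For $j\ge1$,

$$\tilde e_j(s)\,\tilde e_j(s')=\langle(P_j^b-P_{j-1}^b)v_b(s),v_b(s')\rangle,\qquad \tilde e_j(s_j^b)\ge0.$$

By the claim, $\tilde e_j$ converges locally uniformly. If $s_j$ is finite, nonzero and new, the limit is the innovation function of the local game. Otherwise $P_j=P_{j-1}$ and the limit is zero, so the trial is wasted.

Hence, for each $\xi$, $U_k^b$ converges to the terminal value of the local game along every convergent sequence of locations. The space $(\mathbb R^m\cup\{\infty\})^k$ is compact, so the limit is continuous in the locations and the convergence is uniform in them. By (6), this property survives the integral in (7), and by compactness it survives the supremum. Induction gives $U_0^b\to A_k$. It also shows that optimal local policies exist, and that limits of nearly optimal openings are optimal.

An opening at $0$ or $\infty$ yields only $A_{k-1}$, so it remains to check that $A_k>A_{k-1}$. Take an optimal policy with $k-1$ trials. If its final location is unobserved, try that location and keep the better of it and the origin. Otherwise try any new point and keep the better of the two. Either change strictly increases the conditional payoff. ∎

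## B Proof of the critical budget

We use two standard bounds for centered Gaussian fields (Adler and Taylor 2007, Theorems 1.3.3 and 2.1.1).

- *Borell–TIS.* If variances are at most $v$, the supremum exceeds its mean by $x$ with probability at most $e^{-x^2/2v}$.
- *Dudley.* Suppose increments have variance at most $C|s-t|^\alpha$. Then the expected oscillation on a ball of radius $r$ is $O(r^{\alpha/2})$. The expected modulus of continuity at small scale $r$ on a unit cube is $O(r^{\alpha/2}\sqrt{\log(1/r)})$.

A *cell* is a closed unit cube of the integer lattice. Let $p(h)$ be the unconditional probability that $X$ exceeds $h$ somewhere in a given cell. Pickands' theorem (Piterbarg 1996, Theorem 7.1) applies because $1-R(t)\sim|t|^\alpha$ and $R<1$ off the origin. It states that for any fixed finite union $U$ of cells,

$$\mathbb P\Bigl(\sup_UX>h\Bigr)\sim H\,|U|\,h^{2m/\alpha}\Psi(h)\qquad(h\to\infty).\tag{9}$$

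For large $h$ it follows that

$$p(h-x)\le Cp(h)e^{hx}\quad(x\ge0),\qquad p(h+x)\le Cp(h)e^{-hx}\quad(0\le x\le1).\tag{10}$$

Also $p(h+o(1/h))\sim p(h)$.

### Near the incumbent

**Lemma 1.** *For large $b$, $x\ge0$, $h=b+x/b$ and $0\le L\le b^2$,*

$$\mathbb P_b\bigl(X_t>h\text{ for some }t\text{ with }b^2|t|^\alpha\ge L,\ |t|\le2h\bigr)\le Ce^{-c(x+L)}.$$

*Moreover $b(\sup X-b)$ converges in law to $M$, where the supremum is over any set lying between the centered balls of radii $b$ and $2b$.*

*Proof.* Let $Y_b(s)=b(X_{\varepsilon s}-b)$, with $\varepsilon=b^{-2/\alpha}$. Consider the shell $j-1\le|s|^\alpha\le j$, within $|\varepsilon s|\le1$. By (1), the mean of $Y_b$ there is at most $-c(j-1)$. Its centered part has variance at most $Cj$ and expected supremum at most $C\sqrt j$. So $Y_b$ exceeds $x$ on the shell with probability at most $Ce^{-c(x+j)}$. Sum over $j\ge L$. The same estimate holds for $Y$ on all shells.

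For $1\le|t|\le2h$ the mean of $X_t$ is at most $(1-c)h$. A union bound over cells gives probability at most $Ce^{-ch^2}$, and $h^2\ge b^2+2x$. This proves the inequality.

The means and covariances of $Y_b$ converge to those of $Y$, and (1) gives local tightness. The inequality with $x=0$ then gives convergence of the suprema. ∎

### Exposure of distant cells

Fix $\delta\in(0,\frac14)$. In this subsection $u\to\infty$ and $0\le b\le u\le h\le u+1$. All estimates are uniform over policies. Put

$$V=V(u),\qquad \eta=u^{-1-\delta/4},\qquad a=u^{\delta/2},\qquad \psi(r)=e^{-2(1-\delta)\kappa r^\beta}.$$

Cells meeting $\{|t|\le u\}$ are *home* cells. On all other cells $0\le bR\le\eta$. Each cell carries a grid of mesh of order $u^{-10/\alpha}$, and to *scan* the cell is to observe its grid.

Define

$$w(t,Q)=\min\{1,\,u^{2+2\delta}\psi(\operatorname{dist}(t,Q))\},\qquad \Lambda_n(Q)=\sum_{i=0}^nw(t_i,Q).$$

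The cell $Q$ is *exposed* at the first time $n_Q$ at which $\Lambda_n(Q)\ge1$. A cell containing an observation is exposed. A non-home cell has $n_Q\ge1$, and $n_Q-1$ is a stopping time because $t_{n+1}$ is $\mathcal F_n$-measurable.

Call $Q$ *near* $t$ if $R(s-t)\ge u^{-1+\delta}$ for all $s\in Q$. Near cells have $w(t,Q)=1$. Put $\theta_-=(1-\delta)^{m/\beta}$ and $\theta_+=((1+\delta)/(1-\delta))^{m/\beta}$. Counting cells in balls, using (T), gives

$$\#\{Q\text{ near }t\}=(\theta_-+o(1))V,\qquad \sum_Qw(t,Q)\le(\theta_++o(1))V.\tag{11}$$

Fix an integer $J\ge(m+\alpha)/2$. Let $\|\cdot\|_Q$ be the Sobolev $H^J(Q)$ norm, scaled so that it dominates the supremum norm.

**Lemma 2 (Screening).** *For $n<n_Q$,*

$$S_n:=\sum_{i=0}^n\|e_i\|_Q^2\le Cu^{-2-2\delta}\Lambda_n(Q)\le Cu^{-2-2\delta}.$$

*Proof.* Every $t_i$ is at distance at least $2$ from $Q$. Discard repeated points, and let $\Sigma$ be the covariance matrix of the rest. Fix $t\in Q$ and a multi-index $|\gamma|\le J$. Gram–Schmidt gives $\sum_i(\partial^\gamma e_i(t))^2=y^\top\Sigma^{-1}y$, where $y_i=\partial^\gamma R(t-t_i)$.

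Let $g(s)=\int\hat g(\omega)e^{i\omega\cdot s}d\omega$ be any smooth, compactly supported function with $g(t_i)=y_i$. By Cauchy–Schwarz, $(z^\top y)^2\le z^\top\Sigma z\int|\hat g|^2/f$ for every vector $z$. Hence

$$y^\top\Sigma^{-1}y\le\int|\hat g|^2/f\le C\|g\|_{H^J}^2 .$$

Take $g(s)=\chi(s)\,\partial^\gamma R(t-s)$, where $\chi$ is the indicator of the $\frac12$-neighborhood of the $t_i$, mollified at radius $\frac14$. The derivatives of $\chi$ are bounded independently of the points. So (T) gives $\|g\|^2_{H^J}\le C\sum_i\psi(\operatorname{dist}(t_i,Q))$. Integrate over $t$ and sum over $\gamma$. ∎

Call a non-home cell *quiet* at time $n<n_Q$ if $\|\mu_n\|_Q\le\eta$, and *loud* otherwise.

**Lemma 3 (One cell).** *Let $Q$ be a non-home cell and let $n<n_Q$.*

*(i) For every $y$, $\ \mathbb P_b(\sup_QX>y\mid\mathcal F_n)\le(1+o(1))\,p(y-\|\mu_n\|_Q-2\eta)$.*

*(ii) Suppose $Q$ is quiet and near $t_{n+1}$. Consider the event that $\sup_QX>h$, but either $\xi_{n+1}\le a$ or no grid value in $Q$ exceeds $h-5\eta$. Given $\mathcal F_n$, it has probability $o(p(h))$.*

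*Part (ii) also holds for the first observation of an unconditioned field.*

*Proof.* (i) Add to $Z_n$ the field $\sum_{i=0}^n\xi_i'e_i$, with fresh standard normals $\xi'_i$. The sum has the unconditional law of $X$. On $Q$ the added field has variance at most $S_n=o(\eta^2)$. At a maximizer of $Z_n$ it therefore exceeds $-\eta$ with probability $1-o(1)$. So $\mathbb P_b(\sup_QZ_n>y\mid\mathcal F_n)\le(1+o(1))p(y-\eta)$, and (2) gives (i).

(ii) For $s\in Q$, the posterior covariance of $X_s$ and $X_{t_{n+1}}$ is at least $u^{-1+\delta}-\sqrt{S_n}$. Thus $e_{n+1}\ge\frac12u^{-1+\delta}$ on $Q$.

Let $\pi$ be the conditional probability of $\sup_QX>h$ given $\mathcal F_n$ and $\xi_{n+1}=a$. By monotonicity in $\xi_{n+1}$, the event $\{\sup_QX>h,\ \xi_{n+1}\le a\}$ has probability at most $\pi$. Raising $\xi_{n+1}$ from $a$ to $2a$ or more lifts the whole cell by at least $\frac12u^{-1+3\delta/2}$. So (i) and (10) give

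$$\pi\,\Psi(2a)\le2p\bigl(h+\tfrac12u^{-1+3\delta/2}-3\eta\bigr)\le Cp(h)\,e^{-u^{3\delta/2}/3}.$$

Since $\Psi(2a)\ge e^{-3u^\delta}$, we get $\pi=o(p(h))$.

For the grid, the mean $bR+\mu_n$ varies by at most $4\eta$ on $Q$. The increments of $Z_n$ have variance no larger than those of $X$. By Dudley and Borell–TIS, $Z_n$ stays within $\eta$ of its nearest grid value, except with probability $e^{-u^3}=o(p(h))$.

For the last assertion, repeat the argument with $b=0$, $\mu_n=0$ and $S_n=0$. ∎

The grid estimate also holds for all home cells together, with probability $1-o(1)$. There are only polynomially many of them, and $bR$ varies by $O(u^{-4})$ across one mesh.

**Lemma 4 (Loud cells).** *Suppose a policy makes $K$ observations, where $K$ is a bounded stopping time. Count the non-home cells that become exposed, are loud just before exposure, and have $\sup_QX>h$. The expected count is $o(1)\,Vp(h)\,\mathbb E(K+1)$.*

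*Proof.* Fix $Q$, and put $\tau=\min(n_Q-1,K)$ and $v=u^{-2-\delta}$. For vectors $x,e$ in a Hilbert space and $v'>0$, a Gaussian integral and Cauchy–Schwarz give

$$\mathbb E\exp\frac{\|x+\xi e\|^2}{2(v'+\|e\|^2)}\le\Bigl(\frac{v'+\|e\|^2}{v'}\Bigr)^{1/2}\exp\frac{\|x\|^2}{2v'}.$$

Hence $(1+S_n/v)^{-1/2}\exp\{\|\mu_n\|_Q^2/2(v+S_n)\}$, stopped at $\tau$, is a supermartingale that starts below $1$.

Subtract $(1+S_\tau/v)^{-1/2}$ from its terminal value. Use $1-(1+z)^{-1/2}\le z/2$, together with $S_\tau\le v$ from Lemma 2. This gives

$$\mathbb E\bigl[e^{\|\mu_\tau\|_Q^2/4v}-1\bigr]\le\mathbb E\,S_\tau/v\le Cu^{-\delta}\,\mathbb E\,\Lambda_K(Q).$$

By Lemma 3(i) and (10), $\mathbb P_b(\sup_QX>h\mid\mathcal F_\tau)\le Cp(h)e^{h\|\mu_\tau\|_Q}$. For $x>\eta$ and large $u$ we have $e^{hx}\le e^{x^2/4v}-1$. So $Q$ contributes at most $Cu^{-\delta}p(h)\,\mathbb E\Lambda_K(Q)$. Sum over $Q$ using (11). ∎

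### The upper bound

Let $k\le L_0N(b)$, and count the commitment as observation $k+1$. The cell containing $T$ is then exposed. By (11), at most $C(k+2)V$ cells are exposed. Apply Lemma 3(i) to the cells that are quiet just before exposure, and Lemma 4 to the others:

$$\mathbb P_b(X_T>h)\le\mathbb P_b\Bigl(\sup_{\rm home}X>h\Bigr)+C(k+2)V(u)p(h).\tag{12}$$

Take $u=h=b+x/b$. By (9), the last term is at most $C(h/b)^Ce^{-(h^2-b^2)/2}$. With Lemma 1 this gives

$$\mathbb P_b(X_T>b+x/b)\le Ce^{-cx}\qquad(x\ge0).\tag{13}$$

Now suppose $\lambda\to\lambda_0$. Fix a continuity point $x>0$ of the law of $M$, and take $u=b$ and $h=b+x/b$. Then $(k+1)Vp(h)\to\lambda_0e^{-x}$. We claim that, uniformly over policies,

$$\limsup\mathbb P_b(X_T>h)\le1-\mathbb P(M\le x)\,e^{-\lambda_0e^{-x}}.\tag{14}$$

For $\lambda_0=0$ this follows from (12) and Lemma 1.

For $\lambda_0>0$, add free observations to the policy. First scan every home cell. Then make the policy's $k+1$ *principal* observations, chosen as before. Whenever a principal observation has innovation above $a$ in the enlarged record, call this an *alarm* and scan all cells near it. The expected number of added observations is at most $u^C(1+(k+1)\Psi(a))=o(k)$.

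Let $I_0$ be the event that a home grid value exceeds $h-5\eta$. For $j\ge1$, let $I_j$ be the event that principal observation $j$ raises an alarm and its scan finds a value above $h-5\eta$ in a near, non-home cell that was unexposed and quiet just before that observation.

Each $I_j$ is decided before the next principal observation. By Lemma 3(i) and (11), for $j\ge1$ its conditional probability given the past is at most $(\theta_-+o(1))Vp(h-8\eta)\le Vp(h)$. Therefore

$$\mathbb P_b(\text{no }I_j\text{ occurs})\ge\mathbb P_b(I_0^c)\,(1-Vp(h))^{k+1}\ge\mathbb P(M\le x)\,e^{-\lambda_0e^{-x}}-o(1).$$

Suppose $X_T>h$ although no $I_j$ occurs. A cell containing $T$ is then of one of four kinds.

1. It is a home cell whose grid missed the excursion. This has probability $o(1)$.
2. It is a non-home cell that was loud just before exposure. Lemma 4 gives probability $o(1)$.
3. It was quiet, and was exposed by a principal observation to which it is near. There are $O(kV)$ such cells, and Lemma 3(ii) gives total probability $o(1)$.
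4. It was quiet, and was exposed in some other way.

A cell of the fourth kind is near no principal observation up to its exposure, since nearness exposes it at once. So its sum $\Lambda_{n_Q}(Q)\ge1$ comes from $t_0$, from added observations, and from principal observations to which it is not near. By (11), the expected number of such cells is at most $(\theta_+-\theta_-+o(1))kV$. Whether a cell is of this kind is known at time $n_Q-1$. Lemma 3(i) thus bounds their contribution by $(\theta_+-\theta_-)\lambda_0e^{-x}+o(1)$.

Letting $\delta\downarrow0$ proves (14). Finally,

$$b\bigl(\mathbb E_be^{X_T-b}-1\bigr)\le\int_0^\infty e^{x/b}\,\mathbb P_b(X_T>b+x/b)\,dx.$$

By (13), (14) and dominated convergence,

$$\limsup b\,(W_k(b)-b)\le\int_0^\infty\bigl[1-\mathbb P(M\le x)e^{-\lambda_0e^{-x}}\bigr]dx=\mathbb EM+\mathbb E(G+\log\lambda_0-M)_+ .\tag{15}$$

### The lower bound

Suppose $k\to\infty$ and $\lambda\to\lambda_0$. If $\lambda_0=0$, then $W_k\ge W_j$ for each fixed $j$. Theorem 3 and $A_j\uparrow\mathbb EM$ then match (15).

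Let $\lambda_0>0$ and take $u=b$. Use the following policy.

1. Observe $b^{-2/\alpha}s_1,\dots,b^{-2/\alpha}s_j$, where $(s_i)$ is a fixed dense sequence.
2. Make $\lfloor(1-\delta)k\rfloor$ probes at widely spaced lattice points. Whenever a probe exceeds $a$, scan all cells near it.
3. Stop early if the budget runs out. Commit to the best observed point, the origin included.

For fixed $b$, let the spacing tend to infinity. The finitely many potential observations form a nondegenerate Gaussian vector. Its law converges in total variation to one in which the probe neighborhoods are unconditioned, and independent of each other and of the local observations. We may therefore compute under that law. By Markov's inequality, the budget runs out with probability at most $u^C\Psi(a)=o(1)$.

Let $U$ be the union of the cells near a probe, and let $h=b+x/b$. By (9), two touching cells both exceed $h$ with probability $o(p(h))$. For two non-touching cells, apply Borell–TIS to $X_s+X_t$, whose variance is at most $4-c$. Both then exceed $h$ with probability at most $e^{-(1+c)h^2/2}$. Bonferroni's inequality gives

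$$\mathbb P\Bigl(\sup_UX>h\Bigr)\ge(\theta_--o(1))Vp(h).$$

By Lemma 3(ii), each probe finds a value above $h-5\eta$ with probability at least $(\theta_--o(1))Vp(h)$.

Put $M_j=\max(0,Y(s_1),\dots,Y(s_j))$. Since $b\eta\to0$, for almost every $x>0$ we obtain

$$\limsup\mathbb P_b(X_T\le b+x/b)\le\mathbb P(M_j\le x)\exp\bigl(-(1-\delta)\theta_-\lambda_0e^{-x}\bigr).$$

Here $X_T\ge b$, and $W_k(b)\ge\mathbb E_bX_T$ by Jensen's inequality. Apply Fatou's lemma, then let $j\to\infty$ and $\delta\downarrow0$. The resulting lower bound matches (15).

### Conclusion

Every sequence with $b\to\infty$ and $k\le L_0N(b)$ has a subsequence of one of two kinds. Either $k$ is constant, or $k\to\infty$ and $\lambda$ converges. In the first case (5) is Theorem 3. In the second it follows from the two bounds above and $A_k\to\mathbb EM$. This proves (5), uniformly.

The correction term in (5) is positive for $\lambda>0$ and vanishes as $\lambda\to0$. Since $W_k$ is nondecreasing in $k$ and $A_k\le\mathbb EM$, the last assertion of Theorem 5 follows. ∎
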